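# Fiducial free-knot splines contract faster than the Jeffreys posterior at smooth regression functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the fiducial free-knot spline of Sonderegger and Hannig for any degree $p\ge1$, with Gaussian errors of unknown variance, $n$ equally spaced observations and an unknown number of knots, at most $\sqrt n$. We show that its Jacobian, a sum of absolute determinants, already penalizes the search over knot locations. With a large constant penalty per knot and a crude estimate of scale, the fiducial distribution contracts at the exact minimax rate over a range of Besov classes. At self-similar functions its balls cover after inflation by a constant. In contrast, at every $p+1$ times continuously differentiable function that is not a polynomial of degree at most $p$, the Jeffreys posterior contracts at a strictly slower rate, however the number of knots is weighted. So does the fiducial distribution built from the $\ell_2$ norm. For a fixed number of knots we also prove a Bernstein-von Mises theorem under arbitrarily slowly diverging signal strength. With at least $p+2$ knots, it covers weak signals for which the Jeffreys posterior is inconsistent.

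**AMS 2000 subject classifications:** Primary 62G08, 62F99; secondary 62G15, 62G20.

**Keywords and phrases:** free-knot splines, generalized fiducial inference, Jeffreys prior, contraction rate, Bernstein-von Mises theorem.

## 1. Introduction

A spline with free knots can spend its flexibility wherever the data ask for it. The same freedom lets it follow noise. For example, three nearby knots of a linear spline make a narrow spike, which can be placed on any one of the $n$ observations. For degree $p$ this takes $p+2$ knots, and such spikes make the worst-case cost of a free knot logarithmic in $n$ [16].

Bayesian treatments usually pay this logarithm. The posterior rates of Belitser and Serra [1] for random knots are minimax up to logarithmic factors. Rousseau and Szabó [14] show that credible balls from standard sieve priors cover after inflation by $\sqrt{\log n}$, and that this factor can be necessary. Edwards [7] reports that a constant cost per knot sends the number of knots to its maximum. He also notes that there is no coverage theory for free-knot credible bands.

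Sonderegger and Hannig [17] derived a fiducial distribution for this model and proved its asymptotic normality for $p\ge4$. Borgert and Hannig [3] extended the limit theorem to $p\ge1$, for a known number of knots whose spacings and coefficients are bounded away from zero. In the simulations of [17] the fiducial intervals were shorter than their default Bayesian counterparts, especially with several knots. Regular limit theorems cannot show an advantage of this kind, because they give both methods the same limit. The choice of a penalty for an unknown number of knots was also left open in [17].

In this paper we prove that the fiducial distribution of [17] has a better *rate* than the Jeffreys posterior at smooth functions, and that it needs only a constant penalty per knot. We assume Gaussian errors, an equally spaced design and at most $\sqrt n$ knots. In Section 2 we bound the volume defined by the fiducial Jacobian and derive an oracle inequality. In Section 3 we apply these results to the curve and to the knots, and then make the comparison with the Jeffreys posterior. Section 4 contains concluding remarks. The proofs are in the appendices.

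### 1.1. Introduction to the two fiducial Jacobians

We observe
$$y_i=f(i/n)+\sigma_0\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}N(0,1),\qquad i=1,\dots,n.$$
A function $v$ is identified with its values on the design. We write $|v|$ for the Euclidean norm, $|v|_1$ for the $\ell_1$ norm, and $\|v\|_n=|v|/\sqrt n$. A spline of degree $p\geq 1$ with $\kappa$ knots is
$$\mu(x)=\mu_\theta(x)=\sum_{l=0}^p\beta_lx^l+\sum_{j=1}^\kappa\alpha_j(x-t_j)_+^p,\qquad 0<t_1<\dots<t_\kappa<1 .$$
The parameter $\theta=(\beta,\alpha,t)$ has dimension $d=p+1+2\kappa$ and is otherwise unrestricted. Let $A=\partial\mu_\theta/\partial\theta$, an $n\times d$ matrix. For a matrix $M$ with $n$ rows put
$$V_1(M)=\sum_I|\det M_I|,\qquad V_2(M)=\Big(\sum_I(\det M_I)^2\Big)^{1/2}=\det(M^TM)^{1/2},$$
where $I$ ranges over the sets of rows that give a square matrix.

A generalized fiducial density is proportional to the likelihood times a Jacobian [9]. The Jacobian of [17] is $\sigma^{-2}V_1([A,y])$, up to a factor free of the parameters. In the framework of [10] it arises from the $\ell_\infty$ norm, while the $\ell_2$ norm gives $\sigma^{-2}V_2([A,y])$.

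Following the model selection recipe of [10], we combine the models $0\le\kappa\le\sqrt n$ by setting
$$r(\kappa,\theta,\sigma^2\mid y)\ \propto\ w_\kappa\,\sigma^{-n-2}e^{-|y-\mu_\theta|^2/(2\sigma^2)}\,V_1([A,y]),\qquad w_\kappa=(d/n)^{d/2}\,\hat\sigma^{-2\kappa}e^{-\lambda\kappa}.\tag{1}$$
Given $\kappa$, this is exactly the distribution of [17]. The first factor of $w_\kappa$ normalizes $V_1$, the second removes the units of $y$, and $\lambda$ is the penalty per knot.

Asymptotic statements about (1) assume that $P(\sigma_0/2\le\hat\sigma\le2\sigma_0)\to1$, uniformly in $f$ where uniformity is claimed. The estimator $\hat\sigma^2=\sum_i(y_{i+1}-y_i)^2/(2n-2)$ of [13] has this property on every equicontinuous family, including the classes in Theorem 3.

## 2. Contraction of the fiducial distribution

Define the measure
$$\nu_\kappa(d\theta)=(d/n)^{d/2}V_1(A)\,d\theta,$$
which does not depend on the parametrization. The spline model has coalescing knots, vanishing coefficients and spikes at every location. Nevertheless, up to a factor $C^d$, this measure gives a ball no more mass than Lebesgue measure on $\mathbb R^d$ does.

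**Theorem 1.** *There are $C$ and $n_0$ depending only on $p$ such that, for all $n\ge n_0$, $\kappa\le\sqrt n$, $z\in\mathbb R^n$ and $R>0$,*
$$\nu_\kappa\{\theta:|\mu_\theta-z|\le R\}\le\big(CR/\sqrt d\big)^d .$$

This fails for the Jeffreys measure $V_2(A)\,d\theta$. For fixed $\kappa\ge p+2$, the construction in Appendix C.2 gives a ball of constant radius whose Jeffreys mass is at least $cn^{\lfloor\kappa/(p+2)\rfloor}$. The reason for the difference is that a determinant can detect a spike only if several of its rows fall inside the spike. Such sets of rows are rare, and $V_1$ discounts rare sets more heavily than $V_2$ does.

Suppose the $k_0$ knots of a spline $g$ cut $[0,1]$ into intervals of lengths $\Delta_0,\dots,\Delta_{k_0}$. Put
$$K(g)=\sum_{j=0}^{k_0}\Big\{1+\log_+\frac1{(k_0+1)\Delta_j}\Big\}.$$

**Theorem 2.** *There are positive constants $c,C,\lambda_0,n_0$ depending only on $p$ with the following property. Let $n\ge n_0$ and $\lambda\ge\lambda_0$, and let $f$ be any function. Let $g$ be a spline with all $\Delta_j\ge16(p+2)/n$ and*
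$$\mathcal R:=|f-g|^2/\sigma_0^2+\lambda K(g)\le\sqrt n .$$
*For $1\le x\le\sqrt n$, outside an event of probability at most $Ce^{-x}+P(\hat\sigma/\sigma_0\notin[\frac12,2])$,*
$$\int\exp\Big\{c\min\big(|\mu-f|^2/\sigma_0^2,\,n\big)+\lambda\kappa/2\Big\}\,dr\le e^{C(\mathcal R+x)} .$$

No bound on the coefficients of $g$ is needed. The complexity $K(g)$ is at most $(k_0+1)\log(en/(k_0+1))$, the worst-case order found in [16], and it is $O(k_0+1)$ for quasi-uniform knots. It resembles the multiscale penalties designed in [6, 18], but here it comes from the Jacobian.

## 3. Fiducial and Bayesian free-knot splines

### 3.1. Fiducial inference for the curve

Fix $L_0,\beta_*,\eta>0$. For $1\le\tau\le2$ and $1/\tau+\beta_*\le s\le p+1$, let $\mathcal B(s,\tau)$ be the set of continuous $f$ with
$$\|f\|_\infty\le L_0,\qquad \omega_{p+1}(f,u)_\tau\le L_0u^s\quad(u>0).$$
Here $\omega_{p+1}(f,\cdot)_\tau$ is the $L_\tau$ modulus of smoothness of order $p+1$. These classes contain Hölder, Sobolev and spatially inhomogeneous Besov balls. Their minimax rate is $\epsilon_n=n^{-s/(2s+1)}$.

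Confidence sets cannot adapt over this whole range without a further restriction; see the discussion in [14]. We call $f\in\mathcal B(s,\tau)$ *self-similar* if
$$\|\mu-f\|_n\ge\eta(\kappa+1)^{-s}\quad\text{for every spline $\mu$ with $\kappa\le\sqrt n$ knots.}\tag{2}$$

**Theorem 3.** *Fix $\sigma_0$, $\lambda\ge\lambda_0$ and $q\in(0,1)$. There is a constant $M$ such that the following hold uniformly in $s$, $\tau$ and $f\in\mathcal B(s,\tau)$.*

*(a) $r(\|\mu-f\|_n>M\epsilon_n\mid y)\to0$ in probability. In particular, with probability tending to one, some ball of radius $M\epsilon_n$ has fiducial probability at least $q$.*

*(b) Suppose $f$ is self-similar. With probability tending to one, every $\|\cdot\|_n$-ball of fiducial probability at least $q$ contains $f$ once its radius is multiplied by $M$.*

Let $f\in C^{p+1}[0,1]$ with $f^{(p+1)}\not\equiv0$. Then (2) holds for large $n$ with $s=p+1$ and some $\eta$. To see this, take an interval on which $|f^{(p+1)}|\ge c$ and split it into $2\kappa+2$ equal pieces. At least half of them contain no knot. Together these contain $cn$ disjoint progressions of $p+2$ design points with step of order $1/(\kappa+1)$. Along each progression the $(p+1)$th difference of $\mu$ is zero, while that of $f$ has size at least $c(\kappa+1)^{-p-1}$.

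### 3.2. Fiducial inference for the knots

Now let $f$ be a spline with $\kappa_0\ge1$ fixed knots $t^0$ and coefficients $\beta^0,\alpha^0$ that may depend on $n$. Put
$$\zeta_n=\frac{\sqrt n}{\sigma_0}\min_j|\alpha_j^0|,\qquad z=\frac{\sqrt n}{\sigma_0}\Big(\beta-\beta^0,\ \alpha-\alpha^0,\ \big(\alpha_j^0(t_j-t_j^0)\big)_j\Big).$$
Let $\Phi(t)$ be the matrix with columns $x^l$, $(x-t_j)_+^p$ and $-p(x-t_j)_+^{p-1}$, where $(u)_+^0=1_{\{u>0\}}$. Set
$$\Gamma=\lim_n n^{-1}\Phi(t^0)^T\Phi(t^0),\qquad Z_n=n^{-1/2}\Phi(t^0)^T\varepsilon .$$
The matrix $\Gamma$ is positive definite, and $Z_n$ converges in law to $N(0,\Gamma)$.

**Theorem 4.** *Suppose $\zeta_n\to\infty$. The total variation distance between $N(\Gamma^{-1}Z_n,\Gamma^{-1})$ and the fiducial law of $z$ given $\kappa=\kappa_0$ tends to zero in probability. If also $\lambda\to\infty$ and $\lambda=o(\min(\zeta_n^2,n))$, then $r(\kappa=\kappa_0\mid y)\to1$ in probability.*

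Equal-tailed fiducial intervals for the knots therefore have asymptotically exact coverage. The condition $\zeta_n\to\infty$ cannot be weakened. If $\zeta_n$ is bounded, moving the weakest knot by a fixed distance gives a contiguous alternative.

### 3.3. Comparison with the Bayesian solution

The Bayesian competitor in [17] has prior $\propto\sigma^{-2}$. For unrestricted knots and $\kappa\ge2$, its posterior is improper in the present basis. Indeed, integrating out the coefficients leaves a factor $\det(X_t^TX_t)^{-1/2}\ge c/|t_2-t_1|$, where $X_t$ is the design matrix, and the remaining factor is bounded below.

We therefore compare with the standard invariant prior. Given $\kappa$, let $\Pi_\kappa$ be proportional to the likelihood times any one of
$$\sigma^{-2}V_2(A),\qquad \sigma^{-d-2}V_2(A),\qquad \sigma^{-2}V_2([A,y]).$$
These are the independence Jeffreys prior, the joint Jeffreys prior and the $\ell_2$ fiducial Jacobian. For large $n$ all three give almost surely proper distributions, by Theorem 1 and $V_2\le V_1$.

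**Theorem 5.** *Let $p\ge1$ and fix $\sigma_0$.*

*(a) For every $f\in C^{p+1}[0,1]$ with $f^{(p+1)}\not\equiv0$ there is $\delta>0$ such that*
$$\max_{\kappa\le\sqrt n}\ \Pi_\kappa\Big\{\|\mu-f\|_n\le\Big(\frac{\delta\log\log n}{n}\Big)^{\frac{p+1}{2p+3}}\Big\}\to0\quad\text{in probability.}$$

*(b) In the setting of Section 3.2, let $\kappa_0\ge p+2$ and $\sqrt n\max_j|\alpha^0_j|=o(\sqrt{\log n})$. For every $\delta>0$, the $\Pi_{\kappa_0}$-probability that all spacings of $0,t_1,\dots,t_{\kappa_0},1$ exceed $\delta$ tends to zero in probability.*

Part (a) applies to every mixture of the $\Pi_\kappa$, even with weights that depend on the data and on $f$. At the same $f$, the fiducial distribution (1) contracts at the rate $n^{-(p+1)/(2p+3)}$. Its balls of that size cover $f$ after constant inflation. Any Jeffreys credible ball of the same level that covers after constant inflation is larger by a factor tending to infinity.

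In part (b) we may also have $\zeta_n\to\infty$. The fiducial knot intervals are then asymptotically exact, while the Jeffreys posterior for the knots is inconsistent even with their number known.

## 4. Conclusions

The two fiducial Jacobians give the same first-order limit in regular models. For free-knot splines they give different rates. The sum of absolute determinants attains the optimal rate, and the Jeffreys prior cannot be repaired by a penalty on the number of knots.

The comparison concerns these default methods. Specially designed priors can also avoid logarithms, as the block prior of [8] does for series expansions. Theorem 5 concerns the posterior distribution and makes no claim about its mean. We have not determined the exact Jeffreys rate, and we expect that $\log\log n$ can be replaced by $\log n$. The constants $\lambda_0$ and $M$ are not evaluated, and the results are for the exact Jacobian and not for a Monte Carlo approximation of it.

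## Appendix A: The volume defined by the fiducial Jacobian

Throughout the appendices $n$ is large and $\sigma_0=1$, which is no loss after rescaling $y$. Constants $c,C$ may change from line to line. Up to the end of Appendix B.2 they depend only on $p$. We use Gaussian concentration in the following form [12]: a $B$-Lipschitz function of $\varepsilon$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2B^2)}$.

### A.1. Gaps and runs

Rescale the design to $1,\dots,n$. Fix a reference spline $g$ with $k_0\le\sqrt n$ knots. For $\kappa\le\sqrt n$ put $N=d+k_0$, and choose integers $a_-<a_+$ such that
$$\ell=2^{a_+}\in[n/N,2n/N),\qquad 2^{a_-}\in[p+2,2p+4).$$

The *fixed points* are $0$, $n$, the knots of $g$, and extra points that divide each resulting interval longer than $\ell$ into equal parts with lengths in $(\ell/2,\ell]$. Consecutive fixed points bound a *cell*. The free knots $t_j$ cut the cells into at most $CN$ *gaps* $G_j$, open on the left and closed on the right. We ignore the null set on which some $\alpha_j$ is zero or some free knot is an integer or a fixed point.

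The *level* $a_j$ of $G_j$ is the least integer $a\ge a_-$ such that its length is at most $2^a$. A *run at level $a$* is a maximal string of consecutive gaps with levels at most $a$. Its *points* are the endpoints of those gaps. A run is

- *pinned* if one of its points is fixed;
- *heavy* if it has at least $p+2$ points or reaches $0$ or $n$;
- *dense* if it has at least $(p+2)/2$ points or reaches $0$ or $n$.

Let $b_j$ be the least level at which $G_j$ lies in a heavy run, and $b_j'$ the least level at which it lies in a dense run. Then $a_j\le b'_j\le b_j\le a_+$. For a design point $i\in G_j$ write $b(i)=b_j$ and $b'(i)=b_j'$. Finally put
$$H=H(\theta)=\sum_j(a_+-b_j)\le CN\log n .$$
We will count contributions one level at a time, in the spirit of the power counting of [11].

**Lemma 1.** *For $v=\mu-g$,*
$$\sum_j2^{b_j}\max_{i\in G_j}v(i)^2\le C|v|^2 .$$
*For $v$ in the column space of $A$ and every $i$, $v(i)^2\le C2^{-b'(i)}|v|^2$.*

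*Proof.* We bound the $j$th term by $C$ times the sum of $v(i)^2$ over the gaps within $p$ places of $G_j$. This is trivial if $b_j=a_-$. If $b_j=a_j>a_-$, it follows from equivalence of norms for polynomials sampled on an interval of length at least $p+2$.

Otherwise $b_j>a_j$. The run containing $G_j$ at level $b_j-1$ has points $s_1<\dots<s_m$ with $m\le p+1$. It is flanked by two gaps longer than $h=2^{b_j-1}$, on which $v$ equals polynomials $P$ and $Q$. Let $B^2$ be $h^{-1}$ times the sum of $v(i)^2$ over these two gaps. Take $s_1$ as origin and $h$ as unit of length. The coefficients of $P$ and $Q$ are then bounded by $CB$.

On the run we have $v(x)=P(x)+\mathcal L\big((x-\cdot)_+^p\big)$, for a functional of the form $\mathcal L(\psi)=\sum_lc_l\psi(s_l)$. Since $\mathcal L((x-\cdot)^p)=Q(x)-P(x)$, the values of $\mathcal L$ on the monomials of degree at most $p$ are bounded by $CB$. Replacing $(x-\cdot)_+^p$ by its Newton interpolant at $s_1,\dots,s_m$ does not change the value of $\mathcal L$. The interpolant has degree at most $p$. Its coefficients are bounded, because the divided differences of $(x-\cdot)_+^p$ up to order $p$ are bounded. Thus $|v(x)|\le CB$.

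For the second claim use dense runs and count each knot twice. A run that is not dense has $2m\le p+1$. The same argument applies after writing each $(x-t)_+^{p-1}$ as a limit of difference quotients of $p$th powers. □

Suppose now that $\det A_I\ne0$. Then no gap contains more than $p+1$ elements of $I$. Moreover, if a run has $m$ free knots and contains $r$ elements of $I$, then
$$r\ge2m-p-1,\qquad\text{and } r\ge 2m\text{ if the run reaches $0$ or $n$.}\tag{3}$$
This is the necessary half of the Schoenberg–Whitney condition [15]. The $2m$ columns belonging to these knots span a space in which a subspace of dimension at least $2m-p-1$ vanishes outside the run. Evaluation on $I$ is injective on this subspace. At $n$ no constraints are needed, and at $0$ they are met by subtracting polynomials.

### A.2. Two counting bounds

Fix $I$. For each of the at most $2^{d+\kappa}$ orderings of the free knots relative to $I$, the map $\theta\mapsto(\mu(i))_{i\in I}$ is polynomial of degree at most $p+1$. By Bézout's theorem, a point has at most $(p+1)^d$ nondegenerate preimages for that ordering. By Lemma 1, the conditions $\det A_I\neq0$ and $|\mu-g|\le R$ imply
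$$\sum_{i\in I}2^{b(i)}(\mu(i)-g(i))^2\le CR^2 .$$
The area formula therefore gives, for any set $\Theta$ on which the $b(i)$, $i\in I$, are constant,
$$\int_{\Theta\cap\{|\mu-g|\le R\}}|\det A_I|\,d\theta\le C^N(R/\sqrt d)^d\prod_{i\in I}2^{-b(i)/2}.\tag{4}$$

Next we count the sets $I$. The *pattern* of $(\theta,I)$ is the order in which elements of $I$, free knots and fixed points occur, with elements of $I$ placed first in ties. There are at most $C^N$ patterns. A *link* joins consecutive members of the ordered list formed by $I$ and the fixed points. The pattern determines which gaps a link meets.

Take either $u_j=a_j$ for all $j$, or $u_j=b_j$ for all $j$. Give each link the level $e=\max u_j$ over the gaps it meets. In each cell discard the first link of maximal level. The lengths of the $d$ retained links determine $I$. A link that meets $q$ gaps has length at most $q2^e$, and these numbers $q$ sum to at most $CN$. So, given the pattern, the discarded links and the retained levels,
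$$\#\{\text{possible }I\}\le C^N\prod_{\text{retained}}2^{e}.\tag{5}$$

The gaps with $u_j\le a$ form a union of runs at level $a$. If one of these runs contains $r$ elements of $I$, the number of retained links inside it is
$$r\ \text{ if it is pinned},\qquad (r-1)_+\ \text{ if it is not}.\tag{6}$$
Indeed, a cell lying wholly in the run loses one link. In any other cell the discarded link has level above $a$.

### A.3. Proof of Theorem 1

**Lemma 2.** *For every $R>0$, $\nu_\kappa(|\mu-g|\le R)\le C^N(R/\sqrt d)^d$, and*
$$\int_{|\mu-g|\le R}2^{H/8}\,d\nu_\kappa\le e^{C(\kappa+K(g))}(R/\sqrt d)^d .$$

*Proof.* Take $u_j=b_j$. For a pair $(\theta,I)$ with $\det A_I\ne0$ let
$$X=\sum_{i\in I}(a_+-b(i)),\qquad Y=\sum_{\text{retained}}(a_+-e).$$
These count the elements of $I$ and the retained links in heavy runs, summed over the levels $a_-\le a<a_+$. An unpinned heavy run has $r\ge p+3\ge4$ by (3). Hence (6) gives $3X/4\le Y\le X$.

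Group the pairs by pattern, discarded links and the $2d$ levels $b(i)$ and $e$. By (4) and (5), one group contributes at most
$$C^N(R/\sqrt d)^d\,\ell^{d/2}\,2^{5X/8-Y}\le C^N(R/\sqrt d)^d\,\ell^{d/2}\,2^{-(X+Y)/16}$$
to $\sum_I\int_{|\mu-g|\le R}2^{X/8}|\det A_I|\,d\theta$. The sum over the levels is a product of $2d$ convergent geometric series, and $\ell\le2n/d$. This proves the first claim. The second follows once we show that $H\le X+C(\kappa+K(g))$.

The quantity $H$ counts the gaps in heavy runs, summed over levels. A heavy run with $m$ free and $m_0$ fixed points has $m+m_0-1$ gaps. If $m_0\le1$, then (3) gives $m\le r$. In general it gives $m\le(r+p+1)/2$. So the run has at most $r+(p+2)(m_0-1)_+$ gaps, and $(m_0-1)_+$ is the number of whole cells in it.

A cell of length $h$ with $q$ gaps lies in a run at no more than $\log_2(q\ell/h)$ levels below $a_+$. Since $\ell\le2n/(k_0+1)$, these numbers sum to at most $C(N+K(g))\le C(\kappa+K(g))$. □

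If the set in Theorem 1 is nonempty, choose $g$ in it and apply the first claim with radius $2R$. Then $k_0=\kappa$ and $N\le2d$, which proves the theorem. □

### A.4. The noise

**Lemma 3.** *With probability at least $1-e^{-x}$, for all $\kappa\le\sqrt n$ and all $\theta$,*
$$\langle\varepsilon,\mu-g\rangle^2\le C|\mu-g|^2(N+H+x).$$

*Proof.* Let $Q_j\supset G_j$ be the dyadic interval of length $2^{b_j}$ containing the left end of $G_j$, joined with its right neighbor. For given $\kappa$ and $H$ there are at most $C^N4^H$ families $(Q_j)$. To see this, choose the levels in at most $C^N2^H$ ways, the nondecreasing sequence of dyadic ancestors of length $\ell$ in at most $C^N$ ways, and the positions within the ancestors in $2^H$ ways.

Fix a family. Let $F$ be the supremum of $|\langle\varepsilon,v\rangle|/|v|$ over the nonzero $v=\mu-g$ that produce it. Let $M_j$ be the largest absolute sum of $\varepsilon$ over a subinterval of $Q_j$. On $G_j$ the sequence $v(i)$ has at most $p$ monotone pieces, so summation by parts gives
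$$\Big|\sum_{i\in G_j}\varepsilon_iv(i)\Big|\le CM_j\max_{i\in G_j}|v(i)| .$$
Lemma 1 yields $F^2\le C\sum_j2^{-b_j}M_j^2$, and hence $EF\le C\sqrt N$ by Doob's inequality. Also $F$ is 1-Lipschitz in $\varepsilon$. Gaussian concentration and a union bound over the families, $H$ and $\kappa$ complete the proof. □

### A.5. A lower bound for the volume

**Lemma 4.** *If $g$ has the spacing required in Theorem 2, then for some $\kappa\le2k_0+1$,*
$$\nu_\kappa\{|\mu-g|^2\le C(k_0+1)\}\ge e^{-CK(g)} .$$

*Proof.* Measure length in units of $h=n/(k_0+1)$, and function values in units of $h^{-1/2}$. In these units it suffices to keep $\mu-g$ uniformly bounded.

Add knots with coefficient zero so that each interval longer than 1 is split into equal parts with lengths in $(\frac12,1]$. This gives $\kappa\le2k_0+1$ knots $t_j^0$ with coefficients $\alpha_j^0$. Put $t_0^0=0$. Continue the sequence with fixed knots at the right endpoint and beyond it, at unit spacing. Their truncated powers vanish on the design. Define
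$$u_j=t^0_{j+1}-t^0_j\le1,\qquad \gamma_j=\min_{|l-j|\le p+1}u_l^{p+1},\qquad \delta_j=\frac{\gamma_j}{4(1+|\alpha^0_j|)} .$$
Then $\sum_{j=0}^\kappa\log(1/\gamma_j)\le CK(g)$. Let the free knots range over $|t_j-t_j^0|\le\delta_j$.

Let $L_0,\dots,L_p$ be the Lagrange polynomials for the nodes $t_j,\dots,t_{j+p}$. The function
$$(x-t_j^0)_+^p-\sum_{l=0}^pL_l(t_j^0)(x-t_{j+l})_+^p$$
vanishes outside $[t_{j-1},t_{j+p}]$, and $|L_l(t_j^0)-1_{\{l=0\}}|\le C\delta_j/\gamma_j$. Make this replacement for every truncated power in $g$. The result is a spline $g_t$ with knots $t$, such that $g_t-g$ is uniformly bounded and each knot coefficient is within $C$ of $\alpha_j^0$.

In the same way, correct $\gamma_j(x-t_j)_+^p$ by truncated powers at the next $p+1$ knots so that it vanishes beyond them. Correct $\gamma_0x^l$, $0\le l\le p$, using the first $p+1$ knots. These functions are bounded, have bounded coefficients and have supports of bounded overlap. Add them to $g_t$ with multipliers in $[-1,1]$.

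The map from the multipliers to $(\beta,\alpha)$ is triangular. Given the earlier coordinates, $\alpha_j$ ranges over an interval of length $2\gamma_j$ within distance $C$ of $\alpha^0_j$. On that interval,
$$\int|\alpha_j|\,d\alpha_j\ge c\gamma_j^2(1+|\alpha_j^0|).$$
Hence the integral of $\prod_j|\alpha_j|$ over our parameter set is at least $\gamma_0^{p+1}\prod_jc\gamma_j^3\ge e^{-CK(g)}$.

Finally consider the sets $I$ with $p+1$ well-separated points before $t_1$, and with one point in each of the second and fourth quarters of every later knot interval. The spacing assumption supplies these points. The matrix $A_I$ is block triangular. It has one Vandermonde block, and $2\times2$ blocks with absolute determinants at least $ch^{-1}|\alpha_j|u_j^{2p-1}$. Each point in the $j$th interval can be chosen in at least $chu_j$ ways. Thus
$$V_1(A)\ge h^{d/2}e^{-CK(g)}\prod_j|\alpha_j|.\tag{7}$$
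Since $hd/n\ge1$, the lemma follows. □

## Appendix B: Proofs of the fiducial theorems

### B.1. Integrating out the variance

Put
$$W=2\langle\varepsilon,\mu-f\rangle-|\mu-f|^2,\qquad L=e^{W/2},\qquad \tilde L=\Big(1-\frac W{|\varepsilon|^2}\Big)^{-n/2},$$
$$\rho=\frac{|y-\mu|}{\sqrt n},\qquad \Psi=\frac{V_1([A,y])}{nV_1(A)},\qquad \Lambda=\lambda+2\log\hat\sigma .$$
After integrating out $\sigma^2$, the distribution (1) is proportional to $e^{-\Lambda\kappa}\tilde L\Psi\,d\nu_\kappa$.

Let $T$ be the column space of $A$. Expansion along the last column gives $n\Psi\le\min_{v\in T}|y-v|_1$. Conversely, if $v_I\in T$ interpolates $y$ on $I$, then
$$|\det[A,y]_{I\cup\{i\}}|=|\det A_I|\,|y_i-v_I(i)| .$$
Summing over $I$ and $i$ gives $(d+1)n\Psi\ge\min_{v\in T}|y-v|_1$.

Split the design into blocks of $p+2$ points. Independently over blocks, and for any $f$, the $(p+1)$th difference of $y$ has size at least 1 with probability at least $2/3$. At most $\sqrt n$ blocks contain a knot. Therefore, with probability at least $1-Ce^{-\sqrt n}$, for all $\kappa$ and $\theta$,
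$$\min_{v\in T}|y-v|_1\ge cn,\qquad \frac c{d+1}\le\Psi\le\rho,\qquad\rho\ge c,\qquad \Big|\frac{|\varepsilon|^2}{n}-1\Big|\le n^{-1/5}.\tag{8}$$
We always have $\tilde L\ge L^{n/|\varepsilon|^2}$. On (8) we also have
$$|\log\tilde L-\log L|\le C|W|\big(n^{-1/5}+|W|/n\big)\qquad\text{if }|W|\le n/2.\tag{9}$$

Let $S=|f-g|^2+K(g)$. By Lemma 3 and a Gaussian tail bound for $\langle\varepsilon,f-g\rangle$, with probability at least $1-3e^{-x}$, for all $\kappa$ and $\theta$,
$$2|\langle\varepsilon,\mu-f\rangle|\le\tfrac12|\mu-f|^2+U,\qquad U=C_0(\kappa+H+S+x).\tag{10}$$

**Lemma 5.** *If $S\le\sqrt n$ and $1\le x\le\sqrt n$, then with probability at least $1-Ce^{-x}$,*
$$\sum_{\kappa\le\sqrt n} e^{-C_1\kappa}\int e^{c\min(|\mu-f|^2,n)}\,2^{H/16}\,\tilde L\rho\,d\nu_\kappa\le e^{C(S+x)} .$$

*Proof.* We use a fractional power of the likelihood, a device familiar from [19]. Fix $\gamma\in(0,\frac12)$ with $\gamma C_0\le(\log2)/16$. Work on (8) and (10), and note that $U\le C\sqrt n\log n$.

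Suppose $|\mu-f|^2\le\delta n$, with $\delta$ small. Then $\rho\le C$, and the right side of (9) is at most $\gamma|W|/2$. Since $W\le U$,
$$\tilde L\le L^{1-\gamma}e^{\gamma U}\le L^{1-\gamma}2^{H/16}e^{C(\kappa+S+x)} .$$
Now $EL^{1-\gamma}=e^{-\gamma(1-\gamma)|\mu-f|^2/2}$. For small $c$, Lemma 2 gives
$$E\int e^{c|\mu-f|^2}2^{H/8}L^{1-\gamma}d\nu_\kappa\le e^{CS}\int e^{-c'|\mu-g|^2}2^{H/8}d\nu_\kappa\le e^{C(\kappa+S)} .$$
Take $C_1$ large, sum over $\kappa$ and apply Markov's inequality.

Suppose instead that $R^2=|\mu-f|^2>\delta n$. Then $W\le-R^2/4$, so
$$\tilde L\rho\le2\big(1+R^2/(8n)\big)^{-(n-1)/2}.$$
We have $d\le3\sqrt n$ and $H\le C\sqrt n\log n$. By Theorem 1, the integral of $2^{H/16}\tilde L\rho$ over this region is at most $e^{-c''n}$. It remains to take $c<c''$. □

### B.2. Proof of Theorem 2

Take $\lambda_0=2C_1+4$. The number $\kappa$ in Lemma 4 is at most $\lambda K(g)\le\sqrt n$. Let $\bar v$ be the $\nu_\kappa$-average of $\mu-f$ over the set in that lemma. It is nonrandom, and $|\bar v|^2\le CS$. Apply Jensen's inequality to $\tilde L\ge L^{n/|\varepsilon|^2}$ on this set. Together with (8) and a tail bound for $\langle\varepsilon,\bar v\rangle$, this gives
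$$\sum_\kappa e^{-\Lambda\kappa}\int\tilde L\Psi\,d\nu_\kappa\ge e^{-C(\mathcal R+x)}\tag{11}$$
with the required probability. Here we used $|\Lambda-\lambda|\le2$, which also gives $\Lambda-\lambda/2\ge C_1$. Dividing the bound of Lemma 5 by (11) proves the theorem, even with the extra factor $2^{H/16}$ in the integrand. □

### B.3. Proof of Theorem 3

Let $k=n^{1/(2s+1)}$ and choose $J$ with $k\le 2^J<2k$. We construct $g$ with $|f-g|^2+K(g)\le Ck$, using the multilevel expansion of [5] and the allocation idea of [2].

Two standard facts are needed [4, Chapters 5 and 7]. First, there is a spline $f_j$ with knots at the multiples of $2^{-j}$ such that $\|f-f_j\|_\tau\le C\omega_{p+1}(f,2^{-j})_\tau$. Second, the B-splines $N_{jm}$ on that grid satisfy $\|c\|_{\ell_\tau}\le C2^{j/\tau}\|\sum_m c_mN_{jm}\|_\tau$. Hence
$$f=f_J+\sum_{j>J}\sum_mc_{jm}N_{jm},\qquad \|c_j\|_{\ell_\tau}\le C2^{-j(s-1/\tau)},$$
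with uniform convergence. Bounded overlap gives $\|\sum_mc_mN_{jm}\|_n\le C(2^{-j/2}+n^{-1/2})\|c\|_{\ell_2}$.

Let $g$ consist of $f_J$ and the $2^{2J-j}$ largest terms at each level $J<j\le2J$. At such a level the omitted coefficients have $\ell_2$ norm at most $2^{-(2J-j)(1/\tau-1/2)}\|c_j\|_{\ell_\tau}$. They contribute at most $C2^{-Js-(j-J)\beta_*}$ to $\|f-g\|_n$. Since $2^{2J}=o(n)$, a level $j>2J$ contributes at most
$$C2^{-J-j(s-1/\tau)}\le C2^{-Js-(j-2J)\beta_*}.$$
So $|f-g|^2\le Cn2^{-2Js}\le Ck$.

Assign each knot interval to its endpoint of higher level. If that level is $j$, the interval has length at least $2^{-j}$. Thus
$$K(g)\le C\sum_{j\ge J}2^{2J-j}(1+j-J)\le Ck,$$
and all spacings are at least $2^{-2J}\ge16(p+2)/n$. Theorem 2 with $x=k$ proves (a).

For (b), the proof of Theorem 2 shows that the set $\mathcal G$ on which $|\mu-f|^2+\kappa+H\le Ck$ has fiducial probability tending to one. On $\mathcal G$, condition (2) forces $\kappa\ge ck$, and (8)–(10) give $\tilde L\Psi\le e^{Ck}$. We now use a small-ball argument as in [14]. By (11) and Theorem 1, simultaneously for all $z\in\mathbb R^n$,
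$$r\big(\mathcal G\cap\{|\mu-z|\le\delta\sqrt k\}\mid y\big)\le e^{Ck}\sum_{\kappa\ge ck}\big(C\delta\sqrt{k/d}\big)^d .$$
This tends to zero for a small fixed $\delta$. A ball of fiducial probability at least $q$ therefore has $\|\cdot\|_n$-radius at least $\delta\epsilon_n$. By (a), it also contains a point within $C\epsilon_n$ of $f$. Inflation by $1+C/\delta$ suffices. □

### B.4. Proof of Theorem 4

Take $g=f$, so that $S=O(1)$ and the sum in Lemma 5 is $O_P(1)$. For $\kappa=\kappa_0$, expansion of the truncated powers gives
$$|\mu-f-n^{-1/2}\Phi(t^0)z|\le C|z|\big(\max_j|t_j-t_j^0|+1/n\big)^{1/2}.\tag{12}$$
For $p=1$ this uses the fact that at most $n|t_j-t_j^0|+1$ design points lie between $t_j$ and $t_j^0$.

If a spline $\mu$ has no knot within a small distance $\delta$ of $t_j^0$, it is a polynomial there, and so
$$|\mu-f|\ge c_\delta\,\zeta_n.\tag{13}$$
Fix $R$. On $\{\kappa=\kappa_0,\ |\mu-f|\le R\}$, (13) shows that $t\to t^0$ uniformly. Then (12) gives $|z|\le CR$ for large $n$. By Lemma 5, the mass of $\{|z|>M\}$ under $\tilde L\Psi\,d\nu_{\kappa_0}$ is eventually at most $e^{-cM^2}O_P(1)$.

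In the coordinate $z$, this measure has density
$$\tilde L\;d^{d/2}\prod_j|\alpha_j/\alpha_j^0|\;\,n^{-d-1}V_1([\Phi(t),y-\mu]).$$
On $|z|\le M$ the product tends uniformly to one. The function $V_1$ is a seminorm in each column, and it is bounded by the product of the $\ell_1$ norms of the columns. So the last factor equals $n^{-d-1}V_1([\Phi(t^0),\varepsilon])+o_P(1)$ uniformly. This quantity does not depend on $z$. It is bounded in probability, and it is bounded away from zero by (7) and (8).

On the same set, (9) and (10) give $\tilde L/L\to1$ uniformly in probability. Let $L^*$ be the likelihood ratio for the mean $f+n^{-1/2}\Phi(t^0)z$. Then $E|L-L^*|$ is at most the left side of (12), so $\int_{|z|\le M}|L-L^*|\,dz\to0$ in probability. Moreover $L^*=\exp\{z^TZ_n-z^T\Gamma z/2+o(1)\}$. Letting $M\to\infty$ proves the first claim. It also shows that $\int\tilde L\Psi\,d\nu_{\kappa_0}$ is bounded away from zero in probability.

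By Lemma 5, the odds of $\kappa>\kappa_0$ against $\kappa=\kappa_0$ are $e^{-\lambda}O_P(1)$. If $\kappa<\kappa_0$, then (13) holds for some $j$. The odds of $\kappa<\kappa_0$ are therefore at most $e^{\lambda\kappa_0-c\min(\zeta_n^2,n)}O_P(1)$. Both tend to zero. □

## Appendix C: Proof of Theorem 5

After integrating out $\sigma^2$, $\Pi_\kappa$ has density proportional to $\tilde L\Psi'V_2(A)$. In the three cases $\Psi'$ is $1$, $\rho^{-d}$ or $n^{-1/2}\min_{v\in T}|y-v|$. On (8),
$$\Psi'\le C^d\rho\ \text{ everywhere},\qquad C^{-d}\le\Psi'\le C^d\ \text{ where }|\mu-f|^2\le n.\tag{14}$$
Below, $p+2\le\kappa\le\sqrt n$ and $k=\lfloor\kappa/(p+2)\rfloor$. We first show that the Jeffreys volume near $f$ is little more than what $k$ spikes supply. We then show that taller spikes carry more mass.

### C.1. An upper bound for the Jeffreys volume

**Lemma 6.** *If $g$ has $\kappa$ equally spaced knots, then*
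$$\int_{|\mu-g|\le R}V_2(A)\,d\theta\le C^\kappa(n/\kappa)^{k+1}(\log n)^{k+2}(R/\sqrt d)^d .$$

*Proof.* Suppose $V_2(A)>0$, and let $P$ be the orthogonal projection onto $T$. Hadamard's inequality and Lemma 1 give
$$\frac{(\det A_I)^2}{V_2(A)^2}=\det P_{II}\le\prod_{i\in I}P_{ii}\le C^d\prod_{i\in I}2^{-b'(i)} .$$
Consequently $V_2(A)\le C^d\sum_I|\det A_I|\prod_{i\in I}2^{-b'(i)/2}$.

Group the pairs $(\theta,I)$ by their pattern and all the levels $a_j$. Use (4) and (5) with $u_j=a_j$. A group contributes at most
$$C^\kappa(R/\sqrt d)^d\prod_{a_-\le a<a_+}2^{E_a},$$
where $E_a$ is the sum, over the runs at level $a$, of
$$\tfrac r2\big(1_{\rm heavy}+1_{\rm dense}\big)-\#\{\text{retained links in the run}\}.$$
By (6), a pinned run contributes at most 0. An unpinned run contributes at most 1 if it is heavy, at most $\frac12$ if it is only dense, and at most 0 otherwise. In particular, an unpinned run with $m$ points contributes at most $m/(p+2)$.

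Let $k_a$ be the number of unpinned runs plus the number of free knots that lie in no run. Clearly $E_a\le k_a$. Fewer than $2k+2$ unpinned runs are dense, so at least $(k_a-2k-2)_+$ free knots contribute nothing. Together these facts give
$$E_a\le k+1-\frac{(k-k_a)_++(k_a-2k-2)_+}{p+2}.$$

Mark the first gap of maximal level in each cell. Every cell has length at least $\ell/2$. In a cell with $q$ gaps, the marked gap therefore has at most $2+\log_2q$ possible levels. The marked gaps and their levels can thus be chosen in at most $C^\kappa$ ways.

There are $\kappa$ unmarked gaps, and $k_a$ is exactly the number of them with level above $a$. If their levels are $l_1\ge\dots\ge l_\kappa$, then
$$\sum_a(k-k_a)_+=\sum_{j\le k}(a_+-l_j),\qquad \sum_a(k_a-2k-2)_+=\sum_{j>2k+2}(l_j-a_-).$$
Assign the unmarked gaps to the three ranges of $j$ in at most $3^\kappa$ ways. The sums over levels in the first and last ranges are geometric. The middle range contributes at most $(C\log n)^{k+2}$. Finally $\prod_a2^{k+1}\le\ell^{k+1}$, and $\ell\le2n/\kappa$. □

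### C.2. Splines with spikes

Use the design $1,\dots,n$ and put $h=n/k$. Divide the knots into $k$ clusters of sizes $m_b$. Each has size $p+2$, except that the last may have size up to $2p+3$. Cluster $b$ has knots $s_b+o_{bl}$, $1\le l\le m_b$. Here $s_b$ is an integer in the middle third of $((b-1)h,bh)$, and $o_{bl}$ lies in a small fixed closed interval about $(p+2)l+\frac12$. The cluster lies in the *window* $(s_b,s_b+w]$, where $w=(p+2)(2p+4)$.

On the $k+1$ stretches outside the windows, let $\mu$ equal
$$P_b(x)=\bar P_b(x)+h^{-1/2}\sum_{l=0}^p\xi_{bl}\Big(\frac{x-bh}h\Big)^l,\qquad|\xi_{bl}|\le1,\quad 0\le b\le k .$$
The base polynomials $\bar P_b$ will be chosen so that $P_b-P_{b-1}\to0$ uniformly on window $b$.

In window $b$, let $\mu$ be the sum of three terms:

- the polynomial $P_{b-1}$;
- the combination of truncated powers at the first $p+1$ knots of the cluster that equals $P_b-P_{b-1}$ to their right;
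- a spike $u_b$, which is a combination with coefficient vector $c_b$ of the $m_b-p-1$ B-splines supported in the cluster.

Restrict $c_b$ to $1\le|c_b|\le D$, within a fixed closed cone with nonempty interior on which every knot coefficient of $u_b$ is nonzero. Such a cone exists if the intervals for the offsets are small, because each knot coefficient is a nonzero linear form in $c_b$.

For each $s=(s_b)$, the $d$ numbers $(\xi,c,o)$ are coordinates on a set of parameters. Different $s$ give disjoint sets. In these coordinates,
$$V_2(A)\ge C^{-\kappa}\prod_b|c_b|^{p+2}.\tag{15}$$

To prove (15), note that the rows outside the windows depend only on $\xi$, and that this block has $V_2\ge C^{-\kappa}$. On window $b$, the derivative of $u_b$ in $(c_b,o_b)$ is injective. This holds because all its knot coefficients are nonzero and each knot is followed by at least $p+1$ design points before the next knot or the end of the window. Divide the $m_b$ offset columns by $|c_b|$. By homogeneity and compactness, the smallest singular value is then bounded below. The second term of $\mu$ perturbs this matrix by $o(1)$. The full derivative is block triangular, so keeping only the minors that respect the blocks gives (15).

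### C.3. Proof of part (a)

Constants may now depend on $f$, but not on $\delta$. Put
$$\Omega=\delta\log\log n,\qquad k_1=(n/\Omega)^{1/(2p+3)} .$$
The set in the theorem is $B=\{|\mu-f|^2\le\Omega k_1\}$. By (2), which was verified for this $f$ in Section 3.1, $B$ is empty unless $\kappa\ge ck_1$. We consider only such $\kappa$.

There is a spline $g$ with $\kappa$ equally spaced knots and $|f-g|^2\le Cn\kappa^{-2p-2}\le C\Omega\kappa$. Thus $B\subset\{|\mu-g|^2\le C\Omega\kappa\}$. Since $EL=1$, Lemma 6 and Markov's inequality show that, with probability at least $1-e^{-\kappa}$,
$$\int_BL\,V_2(A)\,d\theta\le e^{C\Omega\kappa}h^{k+1}(\log n)^{k+2}.\tag{16}$$

For the denominator use Appendix C.2, with $D=(\log n)^{1/3}$ and with $\bar P_b$ the Taylor polynomial of $f$ at the point $bh$. Then
$$\mu=f+e+\sum_bu_b,\qquad \max_i|e(i)|\le C(\Omega/h)^{1/2},\qquad |e|^2\le C\Omega\kappa .$$
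On each stretch, $e$ is a bounded combination of $p+2$ fixed functions, restricted to a varying interval. Doob's inequality on the stretches and the uniform bound on the windows give $E\sup|\langle\varepsilon,e\rangle|\le C\Omega\kappa$, where the supremum is over the whole construction. Each $\langle e,u_b\rangle$ is $o(1)$, because $h\ge\sqrt n$.

Let $\mathcal Z$ be the integral of $LV_2(A)$ over the constructed set. By (15),
$$\log \mathcal Z\ge-\sup|\langle\varepsilon,e\rangle|-C\Omega\kappa+\sum_{b=1}^k\log(h\bar Y_b),$$
where $\bar Y_b$ is the average, over the admissible positions $s_b$, of
$$Y_{s_b}=\iint|c_b|^{p+2}\exp\{\langle\varepsilon,u_b\rangle-|u_b|^2/2\}\,dc_b\,do_b .$$

For fixed $b$ these variables are $w$-dependent. They have a common mean $M_b\ge cD^{p+3}$, and second moments at most $e^{CD^2}M_b^2=n^{o(1)}M_b^2$. Chebyshev's inequality gives $P(\bar Y_b<M_b/2)\le n^{-1/3}$. By Jensen's inequality, $\log(\bar Y_b/M_b)\ge G-CD^2$ for a centered Gaussian variable $G$ of variance at most $CD^2$. Hence
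$$E\log(\bar Y_b/M_b)\ge-\log2-CD^2n^{-1/6}\ge-1 ,$$
and therefore $E\log \mathcal Z\ge k\log(hD^{p+3})-C\Omega\kappa$.

As a function of $\varepsilon$, $\log \mathcal Z$ is Lipschitz with constant $\sup|\mu-f|\le CD\sqrt\kappa$. So, with probability at least $1-e^{-c\kappa/D^2}$,
$$\mathcal Z\ge e^{-C\Omega\kappa}h^k(\log n)^{k(p+3)/3}.\tag{17}$$

On both $B$ and the constructed set we have $|\mu-f|^2\le\kappa\log n$. There, (10) with $x=\kappa$ gives $|W|\le C\kappa\log n$, and then (9) gives $|\log\tilde L-\log L|\le\kappa$. Combining this with (14), (16) and (17),
$$\Pi_\kappa(B)\le n(\log n)^2\exp\big\{(C\delta\kappa-pk/3)\log\log n\big\}.$$
We have $k\ge\kappa/(2p+4)$ and $\kappa\ge ck_1$. For small $\delta$, the right side therefore tends to zero uniformly in $\kappa$. The exceptional probabilities, summed over $\kappa\ge ck_1$, also tend to zero. □

### C.4. Proof of part (b)

Subtracting the polynomial part of $f$ from $y$ does not change the distribution of the knots under $\Pi_{\kappa_0}$. We may thus assume that $|f|^2=o(\log n)$.

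Use Appendix C.2 with $\bar P_b=0$ and $D=2$. On the constructed set $|\mu|\le C$, and by (15) its Jeffreys volume is at least $cn^k\ge cn$. Jensen's inequality applied to $\tilde L\ge L^{n/|\varepsilon|^2}$, together with (14), gives
$$\int\tilde L\Psi'V_2(A)\,d\theta\ge cn\exp\{-C(1+|f|^2)-O_P(1+|f|)\}.$$
This tends to infinity in probability.

Return to the design $i/n$ and consider the set on which all spacings exceed $\delta$. Hadamard's inequality and the block triangular minors used for (7) give
$$V_2(A)\le Cn^{d/2}\prod_j|\alpha_j|\le C_\delta\, n^{-d/2}V_1(A).$$
By (14) and Lemma 5 with $g=f$, the integral of $\tilde L\Psi'V_2(A)$ over this set is $O_P(1)$. Its $\Pi_{\kappa_0}$-probability therefore tends to zero in probability. □
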